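\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title[Color symmetry breaking in finite range]{Color symmetry breaking \\ in finite-range Potts spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mourrat showed that the mean-field Potts spin glass can break the symmetry between its colors, even though its couplings are centered. We prove that this also happens in finite dimension. For every $d\ge2$ and every sufficiently large number of colors $\kappa$, we find a Cayley graph of $\Z^d$, of large finite degree depending on $\kappa$, and an interval of positive temperatures, for which the Potts spin glass with i.i.d.\ standard Gaussian couplings is spontaneously magnetized and has at least $\kappa$ Gibbs measures. The same holds for symmetric $\pm1$ couplings.
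\end{abstract}

\maketitle

Fix a dimension $d\ge2$ and a number of colors $\kappa\ge2$. To each unordered pair of distinct sites $x,y\in\Z^d$ we attach a random variable $g_{xy}$. These variables are i.i.d., centered, subgaussian and of unit variance; the main examples are standard Gaussians and uniform signs. Given an even and finitely supported function $V:\Z^d\setminus\{0\}\to\R_+$ and a finite set $\Lambda\subseteq\Z^d$, the energy of $\sigma\in\{1,\ldots,\kappa\}^\Lambda$ is
\begin{equation}
\label{e.H}
H_\Lambda(\sigma):=\sum_{\{x,y\}\subseteq\Lambda}\sqrt{V(x-y)}\,g_{xy}\1_{\{\sigma_x=\sigma_y\}}.
\end{equation}
We write $\langle\cdot\rangle_\Lambda$ for the average with weights proportional to $\exp(\beta H_\Lambda(\sigma))$, and define infinite-volume Gibbs measures by the DLR equations. When $V=\1_S$ for a finite symmetric generating set $S$, this is the Edwards--Anderson Potts glass on the Cayley graph of $\Z^d$ with generators $S$.

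For the mean-field version of \eqref{e.H} with $\kappa\ge58$, Mourrat \cite{Mou} found temperatures at which the colors are not equally represented. His proof compares two free energies. On $\Z^d$, such a comparison does not give long-range order, since different regions may favor different colors. One must show that interfaces between these regions are costly, although no coupling is ferromagnetic on average. This cannot be done when $\kappa=2$ and the law of $g_{xy}$ is symmetric, because gauge invariance then gives $\E\langle\1_{\{\sigma_x=\sigma_y\}}\rangle_\Lambda=\frac12$ for all $x\ne y$, whatever $V$ and $\beta$ are. Our main result is that it can be done for large $\kappa$. Earlier work is discussed at the end of the paper.

\begin{theorem}[Color symmetry breaking on $\Z^d$]
\label{t.main}
For every $d\ge2$, there exist $\rho>0$ and $\kappa_0>1/\rho$ with the following property. For every $\kappa\ge\kappa_0$ and every law of the couplings as above, there are a finite symmetric set $S\subseteq\Z^d\setminus\{0\}$ containing the unit vectors, and a non-empty open interval of values of $\beta$, for which the model with $V=\1_S$ satisfies the following.
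\begin{enumerate}
\item Along a sequence of cubes $\Lambda$ whose sides tend to infinity,
\[
\E\Big\langle\max_{1\le k\le\kappa}\frac1{|\Lambda|}\sum_{x\in\Lambda}\1_{\{\sigma_x=k\}}\Big\rangle_\Lambda\ge\rho>\frac1\kappa.
\]
\item Almost surely, there are $\kappa$ mutually singular infinite-volume Gibbs measures such that, under the $k$-th one, color $k$ has density at least~$\rho$.
\end{enumerate}
\end{theorem}

The Gibbs measure is almost surely unique for small $\beta$, by the usual comparison with percolation \cite{New}. The model therefore has a phase transition at positive temperature, even for $d=2$.

We derive Theorem~\ref{t.main} from a result on an explicit variance profile. Write $z=(z_1,z')\in\Z\times\Z^{d-1}$. For $\delta,\eta\in(0,1)$ and integers $L,N\ge1$, let $J_N:=J^0+J^1+J^2$, where for $z\ne0$,
\begin{gather*}
J^0(z):=\frac1N\1_{\{z'=0,\ |z_1|\le N\}},\qquad
J^1(z):=\frac\delta N\1_{\{z'=0,\ |z_1|\le5N\}},\\
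J^2(z):=\frac\eta{LN}\1_{\{|z'|_\infty\le1,\ |z_1|\le2LN\}}.
\end{gather*}

\begin{theorem}[An explicit profile]
\label{t.profile}
For every $d\ge2$, there exist $\delta,\eta,L,\rho$ and $\kappa_0>1/\rho$ with the following property. Fix $\kappa\ge\kappa_0$ and a law of the couplings. Let $V_N=J_N$, or more generally let $V_N$ be even functions, supported in the support of $J_N$, such that $0\le V_N\le3/N$ and
\begin{equation}
\label{e.fourier}
\lim_{N\to\infty}\sup_{\theta\in\R^d}\Big|\sum_z(V_N-J_N)(z)e^{i\theta\cdot z}\Big|=0.
\end{equation}
For every sufficiently large $N$, conclusions (1) and (2) of Theorem~\ref{t.main} hold with $V=V_N$, for all $\beta$ in a non-empty open interval that may depend on $N$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t.main} from Theorem~\ref{t.profile}]
Put each pair $\{z,-z\}$ in $S$ independently with probability $NJ_N(z)/3$, and let $V_N:=\frac3N\1_S$. For fixed $\theta$, the sum in \eqref{e.fourier} consists of $O(N)$ independent centered terms of size $O(1/N)$. It is also $O(N)$-Lipschitz in $\theta$. By Hoeffding's inequality on a net of mesh $N^{-2}$, we can choose $S=S_N$ so that \eqref{e.fourier} holds. Adding the unit vectors to $S$ preserves \eqref{e.fourier}, and the factor $\sqrt{3/N}$ can be absorbed into $\beta$.
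\end{proof}

The idea behind Theorem~\ref{t.profile} is as follows. When $\kappa$ is large, a site can collect an entropy close to $\log\kappa$ by taking a color that is rare around it, and it then hardly interacts. A set $A$ of sites that share a color is thus worth the sum of its couplings minus $\mu|A|$, where
\[
\mu:=\beta^{-1}\log\kappa.
\]
We take $\mu$ just below the value at which such sets first become profitable. Removing part of a color class then costs very little, so we can afford to pull overlapping colors apart along the first coordinate. Once they are apart, giving all of them the same color merely switches on new, independent, centered couplings. This cannot lower an expected maximum, and we show that it raises it strictly. The gain due to $J^1$ pays for cutting the color classes into pieces. The gain due to $J^2$ is the surface tension in a Peierls argument. We never need to identify the optimal configurations or their energy.

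\smallskip

The parameters are chosen in the following order. First $\delta$ is small, and then $\eta$ is small in terms of $\delta$. We set
\[
\ell:=\lceil\eta^{-12}\rceil,\qquad L:=\ell^2.
\]
Next $\kappa$ is large, and finally $N$ is large. Positive constants $c,C$ depend only on $d$, and $c_\delta,C_\delta$ only on $d$ and $\delta$. The notation $o(\cdot)$ refers to $N\to\infty$ with the earlier parameters fixed. We cut each row $\Z\times\{x'\}$ into \emph{cells} of $N$ consecutive sites, \emph{segments} of $\ell$ cells, and \emph{blocks} of $\ell$ segments. A block thus contains $L$ cells. A Gaussian coupling of variance $J_N(x-y)$ is viewed as the sum of three independent couplings, of \emph{levels} $0$, $1$ and $2$, with variances given by $J^0$, $J^1$ and $J^2$.

Most of the proof concerns Gaussian optimization problems. A \emph{system} consists of a finite set of sites partitioned into \emph{boxes} of at most $N$ sites, a non-empty family $\Sigma$ of sets of sites, a function $\phi:\Sigma\to\R$, and independent centered Gaussian couplings $q_{xy}$. Its \emph{value} is
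\[
\E\max_{A\in\Sigma}\big(\phi(A)+Q(A)-\mu|A|\big),\qquad\text{where } Q(A):=\sum_{\{x,y\}\subseteq A}q_{xy}.
\]
In all our systems, the total variance of the couplings at a site is bounded independently of $N$. We say that the densities are \emph{fixed} if, for every box $b$, the number $a_b:=|A\cap b|/N$ does not depend on $A\in\Sigma$.

For centered Gaussian processes on a finite set, we write $X\preceq Y$ if every increment of $X$ has variance at most that of the same increment of $Y$. The interpolation proof of the Sudakov--Fernique inequality \cite{Cha} then gives
\begin{equation}
\label{e.SF}
\E\log\sum_Ae^{\beta(\phi(A)+X(A))}\le\E\log\sum_Ae^{\beta(\phi(A)+Y(A))}
\end{equation}
for every $\phi$, and likewise $\E\max(\phi+X)\le\E\max(\phi+Y)$. In particular, adding independent couplings never lowers the value of a system.

The maximum of $m$ centered Gaussians of variance at most $v$ has mean at most $\sqrt{2v\log m}$. By Gaussian concentration, the same bound holds for $m$ recentered maxima of such Gaussians with deterministic offsets. Splitting $\Sigma$ according to the densities, we can therefore always \emph{fix the densities at a cost of $o(N)$ per box}.

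Set $s(a):=a\log(e/a)$, so that $\binom m{am}\le e^{ms(a)}$. Let $R,R'$ be sets of $m$ sites, equal or disjoint, joined by couplings of variances at most $v/m$. Suppose that $|A\cap R|=am$ and $|A\cap R'|=a'm$ for every $A\in\Sigma$. The contribution of these couplings to $Q(A)$ has variance at most $vmaa'$, so its expected maximum is at most
\begin{equation}
\label{e.crude}
m(a+a')\sqrt{v\,s(a\vee a')}.
\end{equation}
This also bounds the loss of value when they are removed. The next two lemmas give finer information. For $v=(v_b)$ with $v_b\ge0$ and independent standard Gaussians $(z_x)$, define the random field
\[
Y_v(A):=\sum_b\sqrt{v_b}\sum_{x\in A\cap b}z_x.
\]

\begin{lemma}[Couplings and fields]
\label{l.field}
Assume that the densities are fixed. Let $w(b,b')\ge0$ be symmetric, and put $v_b:=\sum_{b'}w(b,b')a_{b'}$. Let $X(A)$ be the sum over pairs in $A$ of independent centered Gaussian couplings.
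\begin{enumerate}
\item If the couplings between $b$ and $b'$ have variances at most $w(b,b')/N$ for all $b,b'$, then $X\preceq Y_v$.
\item If they have variances at least $w(b,b')/N$ for all $b,b'$, and $w$ vanishes on the diagonal, then $Y_{v/2}\preceq X$.
\end{enumerate}
\end{lemma}

\begin{proof}
A pair contained in $A$ but not in $A'$ has an endpoint $x\in A\setminus A'$. If $x\in b$, the couplings from $x$ to $A$ have total variance at most $v_b$. Exchanging $A$ and $A'$ and summing gives (1).

For (2), let $b\ne b'$, and let $r,r'$ be the numbers of sites of $A\cap A'$ in $b,b'$. The number of pairs in $b\times b'$ contained in exactly one of $A,A'$ is
\[
2(a_ba_{b'}N^2-rr')\ge2a_{b'}N(a_bN-r)=a_{b'}N\,|(A\triangle A')\cap b|.
\]
We average this bound with the one obtained by exchanging $b$ and $b'$, and sum over pairs of boxes.
\end{proof}

\begin{lemma}[Removing couplings]
\label{l.remove}
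Consider a system with fixed densities and a set $T$ of boxes. Suppose that inside each box $b\notin T$, every pair of sites carries a coupling of level $0$. Let $w$ and $v$ be as in Lemma~\ref{l.field}, with $v$ bounded independently of $N$ and $w(b,b')=0$ whenever $b,b'\notin T$. Adding to $Q$ an independent centered Gaussian process $X\preceq Y_v$ raises the value by at most
\begin{equation}
\label{e.remove}
CN\sum_{b\in T}\Big(\sqrt{v_ba_bs_b}+a_b\sum_{b'\notin T}w(b,b')\sqrt{s(a_{b'})}\Big)
\end{equation}
plus $o(N)$ per box, where $s_b:=\min(s(a_b),|b|/N)$.
\end{lemma}

\begin{proof}
We may replace $X$ by $Y_v$. The field on $b\in T$ has expected maximum at most $N\sqrt{2v_ba_bs_b}$. The field on a box with $a_bN\le1$ has expected maximum $o(N)$.

For any other box $b$, let $Q_b$ be the contribution of its internal couplings of level $0$. With $p:=a_bN\ge2$ and $r:=|A\cap A'\cap b|$, we have
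\begin{equation}
\label{e.inner}
\E(Q_b(A)-Q_b(A'))^2=\frac{(p-r)(p+r-1)}N\ge\frac{a_b}4|(A\triangle A')\cap b|.
\end{equation}
We may thus replace the field on $b$ by $\sqrt{4v_b/a_b}$ times an independent copy of $Q_b$. In law, this multiplies $Q_b$ by $\sqrt{1+4v_b/a_b}\le1+2v_b/a_b$. By \eqref{e.crude}, the value then rises by at most $4Nv_b\sqrt{s(a_b)}$. Since $v_b=\sum_{b'\in T}w(b,b')a_{b'}$, summing over $b\notin T$ gives the second term of \eqref{e.remove}.
\end{proof}

We can now choose the temperature. A \emph{profile} is a finitely supported family $\ba=(a_I)$ of elements of $\{0,\frac1N,\ldots,1\}$, indexed by the cells of a row. Let $|\ba|:=\sum_Ia_I$. Let $\mathcal E(\ba)$ be the expected maximum of $Q(A)$ over the sets with these densities, when only the couplings of levels $0$ and $1$ are present. We put
\[
\mu_*:=\sup_{\ba\ne0}\frac{\mathcal E(\ba)}{N|\ba|},
\]
and assume from now on that $\beta$ satisfies
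\begin{equation}
\label{e.mu}
\mu_*-\eta^2<\mu<\mu_*-\eta^2/2.
\end{equation}

\begin{lemma}[The threshold]
\label{l.threshold}
We have $c\le\mu_*\le C$. Moreover, there is a profile $\ba^*$, supported on $n_0\le C\eta^{-2}$ consecutive cells, such that $\mathcal E(\ba^*)-\mu N|\ba^*|\ge c\eta^2N$.
\end{lemma}

\begin{proof}
Applying \eqref{e.crude} to the pairs of cells at distance at most $5$ gives
\begin{equation}
\label{e.Ea}
\mathcal E(\ba)\le CN|\ba|\sqrt{s(\textstyle\max_Ia_I)},
\end{equation}
so $\mu_*\le C$. A cell has $e^{cN}$ subsets of size $\lfloor N/2\rfloor$ whose pairwise symmetric differences have size at least $cN$. By \eqref{e.inner} and Sudakov's minoration, $\mu_*\ge c$.

Choose $\ba\ne0$ with $\mathcal E(\ba)\ge(\mu_*-\eta^2/8)N|\ba|$. Cut the row into intervals of $n_0$ cells, with a uniformly random offset. By \eqref{e.crude}, removing the couplings between different intervals costs at most $CN|\ba|/n_0$ on average. For a suitable $n_0\le C\eta^{-2}$, some non-zero piece $\ba^*$ therefore satisfies
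\[
\mathcal E(\ba^*)\ge(\mu_*-\eta^2/4)N|\ba^*|\ge(\mu+\eta^2/4)N|\ba^*|.
\]
Since $\mu\ge c$, the bound \eqref{e.Ea} forces $|\ba^*|\ge c$.
\end{proof}

In particular, $c\le\mu\le C$, and $\beta$ is of order $\log\kappa$. We take $\kappa$ large enough that $\beta^{-2}<\delta$.

\smallskip

We next define contours. Let $\Lambda$ be a cube made of whole blocks. Its blocks are indexed by a rectangle of $\Z^d$, on which we use the sup distance. For a set $D$ of blocks, $D^r$ denotes the set of blocks of $\Lambda$ within distance $r$ of $D$, and $|D|$ is the number of blocks in $D$. Two blocks are \emph{neighbors} if their distance is at most $2$, and connectedness refers to this relation. Interacting sites lie in neighboring blocks.

Given $\sigma$, let $a_{I,k}$ be the proportion of sites of the cell $I$ that have color $k$. We call $(I,k)$ \emph{dense} if $a_{I,k}\ge\delta$, and \emph{dust} if $a_{I,k}<\beta^{-2}$. A block $B$ is \emph{good with color $k$} if
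\begin{enumerate}
\item[(G1)] $(I,k)$ is dense for at least $L/20$ cells $I\subseteq B$;
\item[(G2)] the sum of $a_{I,k'}$ over the pairs $(I,k')$ that are not dust, with $I\subseteq B$ and $k'\ne k$, is at most $\eta^4L$.
\end{enumerate}
This color is unique, as $\eta^4<\delta/20$. A block $B$ is \emph{correct} if all blocks of $\{B\}^1$ are good with one and the same color. Two correct neighbors have the same color, since some block is within distance $1$ of both.

Let $D$ be the set of incorrect blocks. A \emph{contour} is a connected component $\Gamma$ of $D^4$; note that $\Gamma=(D\cap\Gamma)^4$. Its \emph{core} is $U:=(D\cap\Gamma)^2$, and its \emph{collar} is $\Gamma\setminus U$. We will use three properties.
\begin{enumerate}
\item[(C1)] Every neighbor of a block of $U$ belongs to $\Gamma$.
\item[(C2)] Every block within distance $2$ of the collar is correct.
\item[(C3)] For each component $O$ of $\Lambda\setminus\Gamma$, the blocks of $O$ that neighbor $\Gamma$ and the blocks of $\Gamma$ that neighbor $O$ all have the same color $k_O$.
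\end{enumerate}
The first two follow from the definitions. For the third, note that the cycle space of the neighbor graph is generated by triangles. In such a graph, if $\Gamma$ is connected and $O$ is a component of its complement, then the vertices of $O$ adjacent to $\Gamma$ form a connected set \cite{Tim}. Together with (C1) and (C2), this gives (C3).

A \emph{labeled contour} is a contour $\Gamma$ of some configuration, together with the numbers $a_{I,k}$ for $I\subseteq\Gamma^2$. We write $n:=LN|\Gamma|$ for its number of sites. Given a labeled contour, and a function $\phi$ of the part of $A$ that lies in the collar, we define two systems.

The \emph{colored system} has a box $I\times\{k\}$ for every cell $I\subseteq U$ and every color $k$. Its density is fixed to $0$ if $(I,k)$ is dust, and to $a_{I,k}$ otherwise. For a cell $I$ of the collar, there is only one box $I\times\{k\}$, where $k$ is the color of the block of $I$. This box has density $a_{I,k}$, and we identify it with $I$. The family $\Sigma$ consists of the sets with these densities that obey the \emph{exclusion rule}: for each $x$, they contain at most one of the sites $(x,k)$. The sites $(x,k)$ and $(y,k)$ are coupled with variance $J_N(x-y)$, and sites of different colors are not coupled. We denote the value of this system by $M$.

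The \emph{one-color system} has the sites of $\Gamma$, all their subsets, and couplings of variance $J_N(x-y)$. We denote its value by $M_*$. The following comparison is the main step of the paper.

\begin{proposition}[One color is better]
\label{p.merge}
For every labeled contour and every $\phi$, we have $M\le M_*-c_\delta\eta^5n$.
\end{proposition}

\begin{proof}
We write $x\lesssim y$ to mean $x\le y+C_\delta\eta^6n$. This absorbs errors of $C_\delta N$ per segment and of $o(N)$ per box. The word ``dense'' always refers to the original labels.

\step{Step 1. Separating the segments.}
Call two segments, possibly equal, \emph{linked} if $J^2(x-y)\ne0$ for all distinct $x$ in the first and $y$ in the second. Segments in blocks at distance at most $1$ are linked.

In the colored system, remove the couplings of levels $0$ and $1$ between different segments. By \eqref{e.crude}, summed over the colors, this costs at most $CN$ per segment. Remove also the couplings of level $2$ between segments that are not linked. Each segment has such couplings with at most $C$ others. By \eqref{e.crude} with $m=\ell N$ and $v=1/\ell$, the total cost is at most $Cn/\sqrt\ell$. The new value $M_1$ thus satisfies $M\lesssim M_1$.

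\step{Step 2. Cutting the colors into strings.}
Fix a segment of $U$ and a color~$k$. Divide its dense boxes of color $k$ into classes, two consecutive ones being in the same class if they are at most $7$ cells apart. Each class defines a \emph{string}: this is the run of boxes of color $k$ from one cell before the class to one cell after it, truncated at the ends of the segment.

There is no coupling of level $0$ or $1$ between distinct strings. Every box of a string is within $3$ cells of a dense box of that string. Hence the length of a string is at most $7$ times its number of dense boxes, and each cell is covered by at most $7/\delta$ strings.

Let $n_{\rm s}$ be the number of strings. Let $T$ be the set of boxes over $U$ that belong to no string, and let $t:=\sum_{b\in T}a_b$. Delete the boxes of $T$ from the system and from every $A\in\Sigma$, and call the new value $M_2$. We claim that
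\begin{equation}
\label{e.trim}
M_1\lesssim M_2-\frac\mu2Nt+Ce^{-c/\delta}Nn_{\rm s}.
\end{equation}
The deletion increases $-\mu|A|$ by $\mu Nt$. We bound the effect of the couplings that touch $T$ by Lemmas~\ref{l.field} and~\ref{l.remove}, with $w$ the sum of the weights $1$, $\delta$ and $\eta/L$ of the levels present between two boxes.

No box of $T$ is coupled at level $0$ to a dense box. The second term of \eqref{e.remove} is therefore at most $C(\sqrt{s(\delta)}+\delta+\eta)Nt\le\mu Nt/8$.

The first term is at most $CN\sum_{b\in T}a_b\sqrt{v_b\log(e/a_b)}$. Write $v_b=v_b'+v_b''+v_b'''$, where $v_b'$ comes from levels $0$ and $1$ within $T$, $v_b''$ from levels $0$ and $1$ towards the strings, and $v_b'''$ from level $2$. We treat the three parts separately. For $a,a'\le\delta$, we have
\[
a\sqrt{a'\log(e/a)}\le(a\vee a')\sqrt{s(a\vee a')}\le(a+a')\sqrt{s(\delta)}.
\]
So $v'$ contributes at most $C\sqrt{s(\delta)}Nt\le\mu Nt/8$. For the other two parts, we use that for $a,v\in(0,1]$,
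\begin{equation}
\label{e.elem}
Ca\sqrt{v\log(e/a)}\le\frac\mu8a+C'e^{-c/v}.
\end{equation}
Indeed, if the left side exceeds $\mu a/8$, then $\log(e/a)\ge c/v$, while the left side is always at most a constant times $\sqrt a$. Now $v_b''\le12\delta$, and $v_b''$ vanishes except on at most $10$ boxes per string. This produces the last term of \eqref{e.trim}. Finally, the sum of $v_b'''$ over the boxes above a given cell is at most $C\eta$. Since $e^{-c/v}\le Cv^6$, the corresponding errors in \eqref{e.elem} contribute at most $C\eta^6n$ in total. This proves \eqref{e.trim}.

\step{Step 3. Lifting the exclusion rule.}
Call a cell \emph{crowded} if it is covered by at least two strings, and let $n_{\rm c}$ be the number of crowded cells. Keep the boxes and couplings of $M_2$, but allow every set that has density at least $\delta/2$ in each dense box over $U$, with no exclusion rule. Fix the densities optimally within this family, and call the resulting value $M_3$. We claim that
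\begin{equation}
\label{e.excl}
M_2\lesssim M_3-c_\delta Nn_{\rm c}.
\end{equation}
The reason is that a crowded cell contains many sites that are valuable to two colors at once.

For each cell $I$, let $I^\circ$ be the set of its first $\lfloor\delta N/2\rfloor$ sites. In the system of $M_2$, fix the densities in each $I^\circ\times\{k\}$ as well. For each crowded cell $I$, choose two strings covering it. They have distinct colors $k_1,k_2$, and contain dense boxes $I_1\times\{k_1\}$ and $I_2\times\{k_2\}$ within $3$ cells of $I$. Put $R_j:=(I_j\setminus I_j^\circ)\times\{k_j\}$. The number $|A\cap R_j|$ is fixed, and is at least $\delta N/2$.

For $x\in I^\circ$, let $\xi_{x,j}$ be $|A\cap R_j|$ times the average of the level-$1$ couplings between $(x,k_j)$ and $R_j$. This average contributes exactly $\xi_{x,j}\1_{\{(x,k_j)\in A\}}$ to $Q(A)$. As $I$, $x$ and $j$ vary, these groups of couplings are disjoint. The $\xi_{x,j}$ are thus independent centered Gaussians, with variances in $[\delta^3/4,\delta]$. We condition on all of them. For a number $K>0$ to be chosen, let
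\[
P_I:=\{x\in I^\circ:\ \xi_{x,1},\xi_{x,2}\in[K,K+1]\},\qquad p:=\sum_{I\text{ crowded}}|P_I|.
\]
Let $M'$ be the conditional value after deleting all sites $(x,k)$ with $x\in\bigcup_IP_I$. Once the averages are subtracted, the couplings that touch these sites contribute a centered Gaussian process $X$. This process is independent of everything that enters $M'$, and subtracting the averages has only reduced the variances of its increments.

To bound the old conditional value from above, make each $P_I\times\{k\}$ a separate box, and fix the densities. We apply Lemma~\ref{l.remove} with $T$ the set of these boxes; the level-$1$ couplings that enter $M'$ can be frozen and included in $\phi$. For $b=P_I\times\{k\}$, we have $a_b,s_b\le|P_I|/N$ and $v_b\le\sum_{b'}w(b,b')\le C$. There are at most $7/\delta$ such boxes for each $I$, so $X$ adds at most $C_\delta p$, with $C_\delta$ independent of $K$. By the exclusion rule, the averages at these sites add at most $(K+1)p$. The old conditional value is therefore at most
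\[
M'+(K+1+C_\delta)p,
\]
up to $o(N)$ per box.

Without the exclusion rule, we can take a maximizer for $M'$ and add all the sets $P_I\times\{k_1,k_2\}$ to it. The result belongs to the new family, and $X$ has conditional mean zero on it. The conditional value of the new family is thus at least $M'+(2K-2\mu)p$. We choose $K$, depending only on $d$ and $\delta$, such that $K\ge C_\delta+2\mu+2$. The two bounds then differ by at least $p$. Since $\E p\ge c_\delta Nn_{\rm c}$, averaging over the $\xi_{x,j}$ and then fixing the densities gives \eqref{e.excl}.

\step{Step 4. Placing the strings end to end.}
In each segment of $U$, move the strings so that they follow one another without gaps from the left end, in any order. If their total length exceeds $\ell$, extend the segment with as many fictitious cells as needed. There are at most $7n_{\rm c}/\delta$ fictitious cells in all, and an extended segment has at most $7\ell/\delta$ cells.

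The \emph{extended system} has one box for each real or fictitious cell of $\Gamma$, and allows all subsets. It has the couplings of levels $0$ and $1$ inside each segment, and couplings of variance $\eta/(LN)$ between all distinct sites of linked segments. Let $\widehat M$ be its value. We claim that
\begin{equation}
\label{e.room}
\widehat M\lesssim M_*+C_\delta\sqrt\eta\,Nn_{\rm c}.
\end{equation}
Fix the densities. Removing the couplings of levels $0$ and $1$ between real and fictitious cells costs at most $CN$ per segment. By Lemma~\ref{l.remove}, removing those of level $2$ that touch a fictitious cell costs at most $C_\delta\sqrt\eta N$ per fictitious cell. The fictitious cells are now decoupled from the rest. By \eqref{e.mu} and the definition of $\mu_*$, they contribute at most $\eta^2N$ each. What remains has value at most $M_*$, and \eqref{e.room} follows.

\step{Step 5. Three gains.}
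The system of $M_3$ now sits inside the extended system. Indeed, its couplings of levels $0$ and $1$ over $U$ are internal to the strings, and its couplings of level $2$ have variances that do not depend on positions within segments. Call the other couplings of the extended system \emph{new}. These include the couplings of level $1$ between consecutive strings, and those of level $2$ between boxes that came from different colors.

Let $G$ be a set of dense boxes over $U$, and let $G^+$ consist of these boxes and those adjacent to them in their strings. Let $u\in(0,1]$. Suppose that, on the family of $M_3$, the contribution of the new couplings dominates in the sense of $\preceq$ a field of variance $u$ on $G^+$. We claim that
\begin{equation}
\label{e.gain}
M_3\lesssim\widehat M-cu\delta N|G|.
\end{equation}
Let $f(r)$ be the value obtained from $M_3$ by multiplying by $r$ the couplings of level $0$ that touch $G$. The function $f$ is convex, and $f(1)=M_3$. By Lemma~\ref{l.field}(1), the contribution of these couplings is dominated by a field of variance $3$ on $G^+$. The new couplings therefore dominate $\sqrt{u/3}$ times an independent copy of it, and so
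\[
f\big(\sqrt{1+u/3}\big)\le\widehat M.
\]
At $r=0$, only levels $1$ and $2$ touch $G$. Since $a_b\ge\delta/2$ on $G$, Lemma~\ref{l.remove} bounds their effect by
\[
C\big(\sqrt{\delta\log(2e/\delta)}+\delta\big)N\sum_{b\in G}a_b\le\frac\mu2N\sum_{b\in G}a_b.
\]
Once they are removed, emptying the boxes of $G$ gains $\mu N\sum_{b\in G}a_b$ and leaves a value of at most $\widehat M$. Hence $f(0)\lesssim\widehat M-\mu\delta N|G|/4$, and \eqref{e.gain} follows by convexity.

We first apply \eqref{e.gain} with $G$ made of the last dense box of each string that is followed by another one in its segment. The corresponding boxes of $G^+$ are within $4$ cells of the first dense box of the next string, so they are fully coupled to it at level $1$. By Lemma~\ref{l.field}(2), we can take $u=\delta^2/4$. Only one string per segment is left out, and thus
\begin{equation}
\label{e.g1}
M_3\lesssim\widehat M-c\delta^3Nn_{\rm s}.
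\end{equation}

Next, call a block $B$ of $U$ \emph{mixed} if at least $L/20$ of its dense boxes have the following property: the blocks of $\{B\}^1\cap U$ contain at least $\eta^4L/14$ dense boxes whose color differs from that of the box. Let $G$ be the set of all such boxes in mixed blocks. By Lemma~\ref{l.field}(2) at level $2$, we can take $u=\delta\eta^5/56$. Thus
\begin{equation}
\label{e.g2}
M_3\lesssim\widehat M-c_\delta\eta^5LN\,\#\{\text{mixed blocks}\}.
\end{equation}

Finally, call a block of $U$ \emph{sparse} if it has at most $L/10$ dense boxes. Its strings leave at least $3L/10$ cells vacant, and these form at most $\ell$ intervals. There is therefore room for at least $3L/(10n_0)-\ell\ge c\eta^2L$ disjoint copies of the profile $\ba^*$ of Lemma~\ref{l.threshold}. Each copy contributes at least $c\eta^2N$, and its couplings to the rest of the system cannot lower the value. Thus
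\begin{equation}
\label{e.g3}
M_3\le\widehat M-c\eta^4LN\,\#\{\text{sparse blocks}\}.
\end{equation}

\step{Step 6. Conclusion.}
We average \eqref{e.g1}, \eqref{e.g2} and \eqref{e.g3}, and combine the result with \eqref{e.trim}, \eqref{e.excl} and \eqref{e.room}. The coefficient of $Nn_{\rm s}$ is $Ce^{-c/\delta}-c\delta^3$, which is negative for small $\delta$. The coefficient of $Nn_{\rm c}$ is $C_\delta\sqrt\eta-c_\delta$, which is negative for small $\eta$. Let $W$ be the set of blocks of $U$ that are mixed, or sparse, or contribute at least $\eta^4L/2$ to $t$. We obtain
\begin{equation}
\label{e.W}
M\lesssim M_*-c_\delta\eta^5LN|W|.
\end{equation}

We check that every block $B$ of $U$ that is not good belongs to $W$. Suppose that $B$ is not sparse and contributes less than $\eta^4L/2$ to $t$. Let $k$ be a color with the most dense boxes in $B$. If (G1) fails for $k$, the other colors have at least $L/20$ dense boxes. If (G2) fails for $k$, the densities in the strings of the other colors sum to at least $\eta^4L/2$, so these strings have at least $\eta^4L/14$ dense boxes. By the choice of $k$, the same lower bound on the number of dense boxes of other colors holds for every color. In both cases $B$ is mixed.

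Now let $B\in D\cap\Gamma$. Either $\{B\}^1$ contains a block that is not good, or $B$ is good and $\{B\}^1$ contains a good block of another color. In the second case $B$ is mixed. So $\{B\}^1$ always meets $W$, and $|W|\ge3^{-d}|D\cap\Gamma|\ge27^{-d}|\Gamma|$. For small $\eta$, the gain in \eqref{e.W} then absorbs the error $C_\delta\eta^6n$.
\end{proof}

We return to the Potts spin glass, with $V=V_N$ and with $\beta$ as in \eqref{e.mu}.

\begin{proposition}[Peierls bound]
\label{p.peierls}
There exists $\gamma>0$, independent of $N$ and $\Lambda$, such that the following holds for large $N$. For every labeled contour, the set $\Omega$ of configurations that agree with its labels satisfies $\E\langle\1_\Omega\rangle_\Lambda\le e^{-\gamma n}$.
\end{proposition}

\begin{proof}
Let $Z$ be the partition function, let $Z(\Omega)$ be its restriction to $\Omega$, and put $F:=\log Z(\Omega)-\log Z\le0$. We freeze the couplings that have no endpoint in $\Gamma$. All expectations below are over the other couplings, and all bounds are uniform in the frozen ones. We will show that
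\begin{equation}
\label{e.EF}
\E F\le-c_\delta\eta^5\beta n.
\end{equation}
This suffices. Indeed, $|\partial F/\partial g_{xy}|\le\beta\sqrt{V(x-y)}$, and $\sum_zV(z)\le C$ by \eqref{e.fourier}. Revealing the couplings one at a time gives a martingale with subgaussian increments. Hence, for $\lambda\in(0,1]$,
\[
\E e^F\le\E e^{\lambda F}\le\exp\big(\lambda\E F+C'\lambda^2\beta^2n\big),
\]
where $C'$ depends only on $d$ and on the law of the couplings. We then take $\lambda$ to be a small multiple of $1/\beta$.

\step{Step 1. Reduction to Gaussian couplings of variance $J_N$.}
The third derivatives of $\log Z$ and $\log Z(\Omega)$ in $g_{xy}$ are bounded by $C\beta^3V(x-y)^{3/2}$. Since $V\le3/N$, replacing the unfrozen couplings one by one with Gaussians changes $\E F$ by $o(n)$.

We then interpolate linearly between the variances $J_N$ and $V$. By Gaussian integration by parts, the derivative of either expected logarithm is
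\[
\frac{\beta^2}2\E\Big\langle\sum_{\{x,y\}\cap\Gamma\ne\emptyset}(V-J_N)(x-y)\big(\1_{\{\sigma_x=\sigma_y\}}-\1_{\{\sigma_x=\sigma_y,\ \sigma'_x=\sigma'_y\}}\big)\Big\rangle,
\]
where $\sigma,\sigma'$ are independent samples from the corresponding Gibbs measure. The sum is the difference of the sums over pairs in $\Gamma^2$ and in $\Gamma^2\setminus\Gamma$. Each indicator says that $x$ and $y$ lie in the same part of a partition. By \eqref{e.fourier} and Parseval's identity, $|\sum_{\{x,y\}\subseteq R}(V-J_N)(x-y)|\le o(1)|R|$ for every set $R$. The derivative is thus $o(n)$. From now on, the unfrozen pairs carry Gaussian couplings $q_{xy}$ of variance $J_N(x-y)$.

For $A\subseteq\Gamma$, define
\[
\phi(A):=\frac1\beta\log\sum_{\sigma\in\{1,\ldots,\kappa\}^{\Lambda\setminus\Gamma}}\exp\Big(\beta H_{\Lambda\setminus\Gamma}(\sigma)+\beta\sum_{x\in A,\ y\in\Lambda\setminus\Gamma}q_{xy}\1_{\{\sigma_y=1\}}\Big).
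\]
By (C1), this depends only on the part of $A$ in the collar. It is independent of the couplings inside $\Gamma$. We write $\E M$ and $\E M_*$ for the averages over $\phi$ of the values in Proposition~\ref{p.merge}.

\step{Step 2. Lower bound on $Z$.}
Given $A\subseteq\Gamma$, keep only the configurations whose set of sites of color $1$ in $\Gamma$ is $A$. Apply Jensen's inequality to the uniform choice of the colors on $\Gamma\setminus A$. This gives
\[
\frac1\beta\log Z\ge\frac{\log(\kappa-1)}\beta(n-|A|)+\phi(A)+Q(A)-\frac\Xi{\kappa-1},
\]
where $\Xi$ is the maximum of $|Q(R)+\sum_{x\in R,\,y\in R'}q_{xy}|$ over $R\subseteq\Gamma$ and $R'\subseteq\Gamma^2\setminus\Gamma$. We have $\E\Xi\le Cn$. Maximizing over $A$, we get
\begin{equation}
\label{e.lower}
\beta^{-1}\E\log Z\ge\mu n+\E M_*-Cn/\kappa.
\end{equation}

\step{Step 3. Upper bound on $Z(\Omega)$.}
For each unfrozen pair, replace $q_{xy}\1_{\{\sigma_x=\sigma_y\}}$ by $\sum_kq^k_{xy}\1_{\{\sigma_x=\sigma_y=k\}}$, where the $q^k_{xy}$ are independent copies of $q_{xy}$. By \eqref{e.SF}, this can only increase $\E\log Z(\Omega)$.

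Call $(I,k)$ \emph{active} if $I\subseteq U$ and $(I,k)$ is not dust, or if $I\subseteq\Gamma^2\setminus U$ and $k$ is the color of the block of $I$. Call it \emph{stray} if it is neither active nor dust. We use the same words for $(x,k)$ with $x\in I$. Let $n'$ be the number of sites $x\in\Gamma$ such that $(x,\sigma_x)$ is stray. This number is constant on $\Omega$, and $n'\le\eta^4n$ by (G2). We split the couplings $q^k_{xy}$ into three independent groups.

The first group consists of those with an endpoint that is dust and not active. For each $x$, a cell contains fewer than $N/\beta^2$ such sites of color $\sigma_x$. The contribution of this group thus has variance at most $Cn/\beta^2$ for every $\sigma\in\Omega$. By Jensen's inequality, it adds at most $Cn$ to $\E\log Z(\Omega)$.

The second group consists of the remaining couplings with a stray endpoint. By (C1), each of them touches the collar. By (C2), its two endpoints lie in good blocks of a common color, and this color is not $k$. Both endpoints are therefore counted in (G2). We bound the expected maximum over $\Omega$ of the contribution of this group, one color at a time. Levels $0$ and $1$ inside the blocks of the collar give at most $\mu_*n'$ in total, by the definition of $\mu_*$. Levels $0$ and $1$ between different blocks give at most $CN|\Gamma|$. By \eqref{e.crude} with $m=LN$ and $v=\eta$, level $2$ gives at most $C\eta^4\sqrt{\eta\,s(\eta^4)}\,n$. By \eqref{e.mu}, the sum of these three bounds is at most $\mu n'+C\eta^6n$.

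The third group consists of the couplings with two active endpoints. Inside $\Gamma$, their contribution is $Q(A)$ in the colored system, where $A$ is the set of active $(x,\sigma_x)$ with $x\in\Gamma$. By (C3), those that leave $\Gamma$ join the collar part of $A$ to the sites of color $k_O$ in a component $O$ of $\Lambda\setminus\Gamma$. We drop all constraints on $\sigma$ outside $\Gamma$, and exchange the colors $1$ and $k_O$ in each $O$. This preserves $H_{\Lambda\setminus\Gamma}$, since distinct components do not interact. After renaming the couplings, the sum over the colors outside $\Gamma$ becomes $e^{\beta\phi(A)}$.

In each cell, at most $\beta^2+1$ colors are active or stray. There are thus at most $(\beta^2+2)^n$ ways to choose the active and stray sites of $\Gamma$ with their colors. There are at most $\kappa^{n-|A|-n'}=e^{\beta\mu(n-|A|-n')}$ ways to color the other sites of $\Gamma$. Altogether,
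\begin{equation}
\label{e.upper}
\beta^{-1}\E\log Z(\Omega)\le\mu n+\E M+C\eta^6n+\frac{C+\log(\beta^2+2)}\beta\,n.
\end{equation}
Recall that $\beta\ge c\log\kappa$. For $\eta$ small and then $\kappa$ large, \eqref{e.EF} follows from \eqref{e.lower}, \eqref{e.upper} and Proposition~\ref{p.merge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.profile}]
Let $\Lambda$ be a cube of side $mLN$ made of whole blocks, and let $B,B'$ be two of its blocks. We first show that they are good with the same color with probability at least $3/4$ under $\E\langle\cdot\rangle_\Lambda$.

Suppose that no contour contains one of these blocks or separates them. Follow a path from $B$ to $B'$, and whenever it enters a contour $\Gamma$, skip to the step after its last visit to $\Gamma$. The blocks before and after the skip lie in the component of $\Lambda\setminus\Gamma$ that contains $B$ and $B'$, so they have the same color by (C3). The color is also constant along the steps outside contours. Hence $B$ and $B'$ are correct with the same color.

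A contour with $j$ blocks lies in a rectangle of blocks whose sides are less than $2j$. If $2j\le m$, the complement of this rectangle in $\Lambda$ is connected, because $d\ge2$. The contour can then contain or separate $B,B'$ only if one of them lies in the rectangle. If $2j>m$, then $\Lambda$ has at most $(2jLN)^d$ blocks. In both cases, there are at most $(jLN)^dC^j$ relevant sets $\Gamma$, each with at most $(N+1)^{5^d\kappa Lj}$ labelings. By Proposition~\ref{p.peierls}, the probability that one of them is a contour is at most
\[
\sum_{j\ge1}(jLN)^dC^j(N+1)^{5^d\kappa Lj}e^{-\gamma LNj}.
\]
This is less than $1/4$ for large $N$, uniformly in $m$, $B$ and $B'$.

Let $\theta_k$ be the proportion of blocks that are good with color $k$. Averaging over $B$ and $B'$, we obtain
\begin{equation}
\label{e.theta}
\E\big\langle\max_k\theta_k\big\rangle_\Lambda\ge\E\Big\langle\sum_k\theta_k^2\Big\rangle_\Lambda\ge\frac34.
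\end{equation}
By (G1), the proportion of sites of color $k$ is at least $\delta\theta_k/20$. This gives conclusion (1) with $\rho:=\delta/40$.

For conclusion (2), translate $(g,\sigma)$ so that a uniformly chosen block of $\Lambda$ is at the origin, and take a subsequential limit of the joint law as $m\to\infty$. The limit is invariant under translations by blocks and under permutations of the colors. The DLR kernels are continuous and local, so the conditional law of $\sigma$ given $g$ is almost surely a Gibbs measure. Any two blocks are still good with the same color with probability at least $3/4$.

By the ergodic theorem, the densities $\theta_k$ and the densities of the colors exist almost surely, and \eqref{e.theta} holds for the limit law. The disjoint tail events $\{\theta_k>1/2\}$ thus have a common positive probability. Their conditional probabilities given $g$ are invariant under translations by blocks, hence almost surely constant. Conditioning the law of $\sigma$ given $g$ on each of these tail events yields the $\kappa$ Gibbs measures.
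\end{proof}

The proof has clear limits. The number $\kappa_0$ is very large, and the graph is anisotropic and depends on $\kappa$. The argument does not apply to the nearest-neighbor lattice, since it needs a long, weak interaction that does not feel the displacement of the strings. It also covers only the interval \eqref{e.mu}. At lower temperatures, the fictitious cells in Step~4 of the proof of Proposition~\ref{p.merge} are no longer cheap to remove, and we do not know whether the order persists. Finally, the order that we obtain is ferromagnetic, and we make no claim about replica symmetry breaking within each phase.

We close with a discussion of earlier work. The tendency of the Potts glass towards ferromagnetism was noticed in the first mean-field studies \cite{ES,GKS}. It has also shaped the physics literature on finite dimensions. Marinari, Mossa and Parisi \cite{MMP} modified the model so that a gauge symmetry would forbid magnetization. Lee, Katzgraber and Young \cite{LKY} gave a negative mean to the Gaussian couplings of the three-dimensional model with ten colors in order to suppress it. Theorem~\ref{t.main} shows that centering the couplings is indeed not enough in general, even for interactions of finite range.

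The rigorous results that we know of on color symmetry in this model all concern the mean-field case. Panchenko \cite{Pan} computed the limit free energy, and Bates and Sohn \cite{BS} simplified his formula for balanced configurations. Mourrat \cite{Mou} proved that for $\kappa\ge58$, there are temperatures at which the balanced configurations are not optimal. His observation that using few colors can be worth the loss of entropy is the starting point of this paper. Chen \cite{Chen} showed that, as a ferromagnetic bias is increased, color symmetry breaking and spontaneous magnetization set in together. Kim \cite{Kim} proved color symmetry at high temperature for $\kappa\ge3$, and its failure at zero temperature for $\kappa\ge56$. Dey and Kang \cite{DK} studied the fluctuations of the free energy at high temperature.

For Ising spin glasses with Kac interactions, Franz and Toninelli \cite{FT} proved that the free energy converges to its mean-field value as the range diverges. A statement of this kind does not imply a phase transition at any fixed range. For models without disorder, that step was achieved by coarse-grained Peierls arguments \cite{CP,LMP}, from which we borrow the general form of our contours. The use of concentration for the free energy difference attached to a contour is familiar from random-field models; see Ding and Zhuang \cite{DZ}. There, the surface tension comes from a deterministic ferromagnetic interaction, and one shows that it survives weak disorder. Here it is produced by the disorder itself. Absorbing an independent copy of the couplings into a change of their strength, as in Lemma~\ref{l.remove} and in \eqref{e.gain}, is the identity behind stochastic stability \cite{AC}. The reduction to Gaussian couplings is a standard universality argument \cite{CH}.

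\end{document}
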